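\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{parskip}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem*{remark}{Remark}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diam}{diam}
\newcommand{\R}{\mathbb R}

\title{Rectifiable optimal maps for 1-Wasserstein transport\\ between densities with local upper and lower bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider two probability densities on $\R^n$ with finite first moments, locally bounded above and away from zero on open sets $\Omega$ and $\Lambda$ respectively. We show that Monge's problem has an optimal map whose plan has $n$-rectifiable support in $\Omega\times\Lambda$. If the densities vanish outside these sets and the boundaries are piecewise $C^2$, the entire support is $n$-rectifiable. No continuity is assumed, and the construction rests on monotone expanders. For $n\ge2$ neither bound can be dropped: in particular there are smooth compactly supported densities for which every optimal plan has support of dimension $n+1$. This settles a question of Ng. For $n\geq3$ we also give continuous positive densities on disjoint boxes for which the ray-monotone plan has support of dimension $n+1$ and no optimal map is continuous almost everywhere.
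\end{abstract}

\section{Introduction}

Let $\mu=f\mathcal L^n$ and $\nu=g\mathcal L^n$ belong to the space $\mathcal P_1(\R^n)$ of probability measures with finite first moment. Monge's problem is to minimize
\begin{equation}\label{monge}
\int_{\R^n}|x-T(x)|\,d\mu(x)
\end{equation}
over Borel maps with $T_\#\mu=\nu$. Its relaxation, which defines the $1$-Wasserstein distance, minimizes $\int|x-y|\,d\pi$ over all couplings $\pi$ of $\mu$ and $\nu$, also called plans. A map $T$ induces the plan $\pi_T=(\mathrm{id},T)_\#\mu$. Optimal maps exist and induce optimal plans \cite{EG,CFM,TW,AP}, but they are far from unique.

For the quadratic cost, the support of an optimal plan is a monotone set, and so lies in an $n$-dimensional Lipschitz graph \cite{Minty}. McCann, Pass and Warren \cite{MPW} proved the same locally for every $C^2$ cost with nonsingular mixed Hessian. The distance cost is excluded, since its mixed Hessian has rank $n-1$. For this cost Ng \cite{Ng} recently showed that the support of every optimal plan is $(n+1)$-rectifiable, and that dimension $n+1$ occurs. Question 1 of \cite{Ng} asks whether the extra dimension can be avoided by choosing the optimal plan well, when $f$ and $g$ are smooth and compactly supported.

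The existence of optimal maps does not decide this, because the closure of a measurable graph can be much larger than the graph. Nor do the known regularity results. These concern the \emph{ray-monotone} map, which rearranges mass increasingly along each transport ray. In the plane, Fragal\`a, Gelli and Pratelli \cite{FGP} proved that it is continuous away from the negligible set of ray endpoints, for continuous positive densities with disjoint compact convex supports. Li, Santambrogio and Wang obtained further planar continuity results \cite{LSW2}, and showed that the map need not be Lipschitz for smooth positive data \cite{LSW1}; see also \cite{CI}.

Our main result, Theorem \ref{main}, recovers $n$-rectifiability in every dimension. If $f$ and $g$ are locally bounded above and away from zero on open sets $\Omega$ and $\Lambda$, there is an optimal \emph{map} $T$ such that $\supp\pi_T\cap(\Omega\times\Lambda)$ is $n$-rectifiable. The densities need only be measurable, and the two sets may overlap in any way. For continuous densities one can take $\Omega=\{f>0\}$ and $\Lambda=\{g>0\}$. If the densities vanish outside $\Omega$ and $\Lambda$, the whole support is $n$-rectifiable, provided that these sets have piecewise $C^2$ boundaries or are the same bounded convex set.

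For $n\ge2$, both bounds on the densities are needed. In particular, without any condition on the sets where they vanish, Ng's question has a negative answer (Theorem \ref{bounds}). It is also necessary to give up the ray-monotone map. For $n\ge3$, Theorem \ref{continuous} provides continuous positive densities on two disjoint boxes for which the support of its plan has positive $\mathcal H^{n+1}$ measure. In the same example every optimal map is discontinuous on a set of positive measure, so the theorem of \cite{FGP} does not extend beyond the plane.

The difficulty is that arbitrarily close rays can carry very different measures. If each one-dimensional problem is solved on its own, the resulting curves may accumulate on a two-dimensional region. We avoid this by solving a whole class of one-dimensional problems inside one fixed compact $1$-rectifiable set (Theorem \ref{universal}). That set is built from the monotone expanders of Bourgain and Yehudayoff \cite{BY}. The use of expansion to obtain matchings follows work on measurable matchings and equidecompositions \cite{LN,GMP}. The maps we obtain are in general highly non-injective.

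To return to $\R^n$ we use a quadratic inequality on the stretch set of a Lipschitz function (Theorem \ref{stretch}). It holds for vector-valued maps as well, and shows that the stretch set of a nonconstant Lipschitz map $\R^n\to\R^m$ is $(n+m)$-rectifiable. This answers Question 2 of \cite{Ng}.

Section 2 collects definitions and the results we quote. Section 3 contains Theorems \ref{main}, \ref{universal} and \ref{stretch} and their proofs. The counterexamples are in Section 4, and two open questions are in Section 5.

\section{Preliminaries}

We assume $n\geq 2$ throughout. The Lebesgue measure of $A\subseteq\R$ is written $|A|$. As in \cite{Ng}, a set is \textbf{$k$-rectifiable} if it is covered by countably many Lipschitz images of subsets of $\R^k$, with no exceptional null set.

\begin{definition}
A subset of $\R^k\times\R^k$ is \textbf{monotone} if $(x-x')\cdot(y-y')\geq0$ for any two of its points $(x,y)$ and $(x',y')$.
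\end{definition}

On a monotone set $|x-x'|^2+|y-y'|^2\le|(x+y)-(x'+y')|^2$. Thus $(x,y)$ is a $1$-Lipschitz function of $x+y$, and the set is $k$-rectifiable \cite{Minty}. The diagonal $\Delta\subset\R^n\times\R^n$ is monotone.

\begin{definition}
The \textbf{stretch set} of a nonconstant Lipschitz map $u:\R^n\to\R^m$ is
$$\mathbf\Gamma(u):=\{(x,y):|u(x)-u(y)|=\Lip(u)|x-y|\}.$$
For a $1$-Lipschitz function $u:\R^n\to\R$, the \textbf{oriented stretch set} is the closed set
$$\Gamma:=\{(x,y):u(y)-u(x)=|x-y|\}.$$
\end{definition}

\begin{definition}
Let $K\geq2$ be an integer. A probability density on $[0,1]$, or the measure it defines, is \textbf{$K$-regular} if it is at most $K$ on $[0,1]$ and at least $1/K$ on some interval of length $1/K$.
\end{definition}

Inequalities between densities are understood almost everywhere. A $K$-regular density is $K'$-regular for every $K'\geq K$. We will use the following three known results.

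\textbf{Ray decomposition} (\cite{CFM,AP}; see \cite{Klartag} for the concavity). Let $\mu=f\mathcal L^n$ and $\nu=g\mathcal L^n$ be in $\mathcal P_1(\R^n)$. There is a $1$-Lipschitz Kantorovich potential $u$ such that a coupling is optimal exactly when it is concentrated on $\Gamma$. Up to a null set, $\R^n$ is the disjoint union of a Borel set on which $f=g$ and a family of open rays $X_z(I_z)$. The index $z$ runs over a standard Borel space $Z$ with a $\sigma$-finite measure $\omega$, and all the objects below depend on $z$ in a Borel way.
\begin{enumerate}
\item[(R1)] $I_z\subseteq\R$ is an open interval, and $X_z:I_z\to\R^n$ is an isometric embedding with $u(X_z(s))=s$.
\item[(R2)] Lebesgue measure on the union of the rays equals $\int (X_z)_\#(J_z\,ds)\,d\omega(z)$, where $J_z>0$ and $J_z^{1/(n-1)}$ is concave on $I_z$.
\item[(R3)] The measures $\alpha_z=(f\circ X_z)J_z\,ds$ and $\beta_z=(g\circ X_z)J_z\,ds$ have the same finite mass $M_z$, and $\alpha_z((-\infty,r])\geq\beta_z((-\infty,r])$ for all $r$.
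\end{enumerate}
Property (R3) expresses that optimal plans move mass forward along the rays. The ray-monotone map acts on each ray as the nondecreasing map from $\alpha_z$ to $\beta_z$, and is the identity elsewhere.

\textbf{Strassen's theorem} \cite{Strassen}. Let $E\subseteq[0,1]^2$ be closed. Two probability measures $\alpha,\beta$ on $[0,1]$ have a coupling concentrated on $E$ if and only if $\alpha(A)+\beta(B)\leq1$ for all Borel sets $A,B$ with $(A\times B)\cap E=\emptyset$.

\textbf{Monotone expanders} \cite{BY}. There are $c_0>0$ and a finite family $\Psi$ of increasing M\"obius maps, each from a subinterval of $[0,1]$ into $[0,1]$, such that
\begin{equation}\label{expansion}
|\Psi(A)|\geq(1+c_0)|A|\qquad\text{for all measurable }A\subseteq[0,1]\text{ with }|A|\leq\tfrac12.
\end{equation}
Here $\Psi(A)=\bigcup_{\psi\in\Psi}\psi(A\cap\operatorname{dom}\psi)$.

By an \textbf{arc} we mean an increasing bi-Lipschitz map from a closed subinterval of $[0,1]$, possibly a point or empty, into $[0,1]$. Inverses and compositions of arcs, on their natural domains, are arcs. The graph of an arc is compact and monotone. The maps in $\Psi$ extend to arcs.

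\section{Main Theorems}

\begin{theorem}[Rectifiable optimal maps]\label{main}
Let $\mu=f\mathcal L^n$ and $\nu=g\mathcal L^n$ be in $\mathcal P_1(\R^n)$. Let $\Omega,\Lambda\subseteq\R^n$ be open sets such that $f$ is bounded above and away from zero on each compact subset of $\Omega$, and $g$ on each compact subset of $\Lambda$. Then \eqref{monge} has an optimal map $T$ such that $\supp\pi_T\cap(\Omega\times\Lambda)$ is covered by countably many monotone sets. In particular this set is $n$-rectifiable.

Suppose in addition that $f=0$ outside $\Omega$, that $g=0$ outside $\Lambda$, and that one of the following holds:
\begin{enumerate}
\item[(a)] $\partial\Omega\cup\partial\Lambda$ is covered by countably many $C^2$ hypersurfaces;
\item[(b)] $\Omega=\Lambda$ is bounded and convex.
\end{enumerate}
Then $\supp\pi_T$ is $n$-rectifiable and has Hausdorff dimension exactly $n$.
\end{theorem}

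Case (a) includes $\Omega=\Lambda=\R^n$. The theorem will be deduced from the next two results. The first is the heart of the matter: its set $E_K$ does not depend on the measures.

\begin{theorem}[A universal set for transport on the line]\label{universal}
For each $K$ there is a compact set $E_K\subset[0,1]^2$, which is a countable union of monotone sets, with the following property. For any two $K$-regular measures $\alpha,\beta$ there is a Borel map $\tau$ such that $\tau_\#\alpha=\beta$ and $(s,\tau(s))\in E_K$ for $\alpha$-almost every $s$.
\end{theorem}

\begin{theorem}[A global chart for the stretch set]\label{stretch}
Let $u:\R^n\to\R^m$ be $1$-Lipschitz. Any two points $(x,y),(x',y')$ of the set $\{|u(x)-u(y)|=|x-y|\}$ satisfy
\begin{equation}\label{polar}
(x-x')\cdot(y-y')\geq(u(x)-u(x'))\cdot(u(y)-u(y')).
\end{equation}
On this set, $(x,y)$ is a $1$-Lipschitz function of $(x+y,\,u(y)-u(x))\in\R^{n+m}$. In particular, the stretch set of every nonconstant Lipschitz map $\R^n\to\R^m$ is $(n+m)$-rectifiable.
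\end{theorem}

The passage from \eqref{polar} to a chart is Minty's device, as in \cite{MPW}. Related inequalities for vector-valued maps appear in \cite{Ciosmak}. For $m=1$, inequality \eqref{polar} shows that
\begin{equation}\label{lift}
\{(x,y)\in\Gamma:(u(x),u(y))\in E\}\ \text{ is monotone whenever $E\subset\R^2$ is monotone.}
\end{equation}
This consequence is known. Cavalletti \cite{Cav} observed that such sets are even cyclically monotone for the squared distance.

The technical lemmas are stated where they are needed and are proved at the end of the section.

\begin{proof}[Proof of Theorem \ref{main} assuming Theorems \ref{universal} and \ref{stretch}]
Choose Borel representatives of $f$ and $g$ that satisfy the local bounds at every point of $\Omega$ and $\Lambda$, and fix a ray decomposition. Put
$$W:=(\Omega\times\Lambda)\setminus\Delta,\qquad d(P):=\tfrac1{10}\min\{1,\dist(P,W^c)\}.$$
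The open set $W$ is the union of the compact sets
$$W_l:=\{P\in W:l\leq|P|+1/d(P)\leq l+1\},\qquad l\in\mathbb N.$$
Let $W_l^*$ be the union of the closed balls $\overline B(P,2d(P))$ over $P\in W_l$. On each such ball $d$ lies between $\frac45d(P)$ and $\frac65d(P)$. Hence the $W_l^*$ are compact subsets of $W$, and each compact subset of $W$ meets only finitely many of them.

Fix a ray with $M_z>0$ and drop the index $z$. Let $s,t:(0,M)\to I$ be the quantile functions of $\alpha$ and $\beta$, so that
$$\alpha((-\infty,s(q)])=q=\beta((-\infty,t(q)]).$$
They are strictly increasing, and $s\leq t$ by (R3). The curve $P(q):=(X(s(q)),X(t(q)))\in\Gamma$ describes the ray-monotone plan on this ray. We cut the part of it that lies in $W$ into blocks of controlled shape.

\begin{lemma}\label{blocks}
There are integers $K_l$, independent of the ray, with the following property. There are disjoint open intervals $Q\subseteq(0,M)$, called blocks, covering $\{q:P(q)\in W\}$ up to a countable set. For a block $Q$, put
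$$U=(\inf s(Q),\sup s(Q)),\qquad U'=(\inf t(Q),\sup t(Q)).$$
Then there are $l\in\mathbb N$ and $i,j\in\mathbb Z$ such that
\begin{enumerate}
\item[(i)] $X(U)\times X(U')\subseteq\Gamma\cap W_l^*$;
\item[(ii)] $U\subseteq[i,i+2]$ and $U'\subseteq[j,j+2]$, and the probability measures $\alpha|_U/|Q|$ and $\beta|_{U'}/|Q|$ become $K_l$-regular when these two intervals of length $2$ are rescaled to $[0,1]$.
\end{enumerate}
\end{lemma}

The set $F_l:=\mathbb Z^2+2E_{K_l}$ is closed and is a countable union of monotone sets. Define
$$\Sigma:=\bigcup_l\{(x,y)\in\Gamma\cap W_l^*:(u(x),u(y))\in F_l\}.$$
By \eqref{lift}, $\Sigma$ is a countable union of monotone sets. By local finiteness it is relatively closed in $W$. Therefore $G:=\Sigma\cup(\Gamma\setminus W)$ is a closed subset of $\Gamma$.

On each block, Theorem \ref{universal} gives a map from $\alpha|_U$ to $\beta|_{U'}$ with graph in $F_l$. For $q$ outside the blocks we send $s(q)$ to $t(q)$. Together these define a Borel map $\tau$ with $\tau_\#\alpha=\beta$ and
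\begin{equation}\label{inG}
(X(s),X(\tau(s)))\in G\qquad\text{for $\alpha$-almost every $s$}.
\end{equation}

We now choose such maps measurably in $z$. For a probability measure $\gamma$ on the $(s,t)$-plane, let $\theta_k(\gamma,s)$ be the $\gamma$-average of $\arctan t$ over the vertical dyadic strip of width $2^{-k}$ containing $s$. Set it to zero if the strip is null. By martingale convergence, $\gamma$ is concentrated on the graph of a Borel function if and only if $\theta_k(\gamma,s)\to\arctan t$ in $L^2(\gamma)$. This is a Borel condition on $\gamma$.

Consider the pairs $(z,\gamma)$ such that $\gamma$ is concentrated on a graph, has marginals $\alpha_z/M_z$ and $\beta_z/M_z$, and gives full mass to $(X_z\times X_z)^{-1}(G)$. They form a Borel set, whose section over each $z$ with $M_z>0$ is nonempty by \eqref{inG}. The Jankov--von Neumann theorem \cite[Theorem 18.1]{Kechris} gives a selection $z\mapsto\gamma_z$, which is Borel outside an $\omega$-null set. Put
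$$T(X_z(s)):=X_z\big(\tan\lim_k\theta_k(\gamma_z,s)\big)$$
where this is defined, and $T(x)=x$ elsewhere. Since $(z,s)\mapsto X_z(s)$ is an injective Borel map, $T$ is Borel. By (R2), and because $f=g$ almost everywhere off the rays, $T_\#\mu=\nu$.

We have $\Delta\subseteq G$, so $\pi_T(G)=1$. Since $G\subseteq\Gamma$, the map $T$ is optimal. Since $G$ is closed,
$$\supp\pi_T\cap(\Omega\times\Lambda)\subseteq\Sigma\cup\Delta.$$
This proves the first assertion.

Under the additional assumptions, the rest of the support consists of pairs in $\Gamma\cap(\overline\Omega\times\overline\Lambda)$ with $x\in\partial\Omega$ or $y\in\partial\Lambda$. These are handled by the next lemma, applied to $u$ and to $-u$.

\begin{lemma}\label{boundary}
If $S$ is a $C^2$ hypersurface, then $\Gamma\cap(S\times\R^n)$ is $n$-rectifiable. If $\Omega$ is a bounded convex open set, then $\Gamma\cap(\partial\Omega\times\overline\Omega)$ is $n$-rectifiable.
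\end{lemma}

Finally, the support projects onto a set of positive Lebesgue measure, so its dimension is at least $n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{universal}]
The first step is to find couplings on finitely many fixed curves.

\begin{lemma}\label{plans}
For each $K$ there is a finite family of arcs such that any two $K$-regular measures have a coupling concentrated on the union of their graphs.
\end{lemma}

The second step rounds these couplings to maps, at the price of a uniformly small error in the target density.

\begin{lemma}\label{rounding}
For each $K$ and $\delta>0$ there is a finite union $E_{K,\delta}$ of graphs of arcs with the following property. For any $K$-regular densities $a,b$ there is a Borel map, with graph in $E_{K,\delta}$ for $a\,ds$-almost every $s$, which pushes $a$ to a density $\tilde b$ satisfying
$$|\tilde b-b|\leq\delta,\qquad \tilde b=0\ \text{ on }\{b=0\}.$$
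\end{lemma}

We remove the error by holding part of the source in reserve, and using it to correct the error at the next stage. The reserves shrink to a point, which controls where the curves accumulate.

Let $a,b$ be the densities of $\alpha,\beta$. Choose $s_0\in\frac1{2K}\mathbb Z$ such that $a\geq1/K$ on $[s_0,s_0+\frac1{2K}]\subseteq[0,1]$. Choose an interval $B$ of length $1/K$ on which $b\geq1/K$. Put
$$\theta=\frac1{8K^4},\qquad\delta=\frac{\theta}{2K^2},\qquad R_0=[0,1],\qquad R_k=[s_0,s_0+\theta^k]\quad(k\geq1),$$
and $m_k=\alpha(R_k)$. Then $\theta^k/K\leq m_k\leq K\theta^k$, so
\begin{equation}\label{ratios}
2\delta\leq\frac{m_{k+1}}{m_k}\leq\frac1{8K^2}.
\end{equation}

We define $\tau$ on the sets $R_k\setminus R_{k+1}$ in turn. Suppose it has been defined on $[0,1]\setminus R_k$, and let $b_k$ be $b$ minus the density transported so far. Thus $\int b_k=m_k$. Our inductive hypothesis is
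\begin{equation}\label{residual}
0\leq b_k\leq2Km_k,\qquad b_k\geq\frac{m_k}{2K}\ \text{ on }B.
\end{equation}
It holds for $b_0=b$.

Choose $\eta>0$ with $\int\min\{b_k,\eta\}=m_{k+1}$. Then $\eta\geq m_{k+1}$. Integrating over $B$ alone gives $\min\{m_k/(2K),\eta\}\leq Km_{k+1}$. With \eqref{ratios}, this yields
\begin{equation}\label{eta}
m_{k+1}\leq\eta\leq Km_{k+1}\leq\frac{m_k}{8K}.
\end{equation}
The functions $a1_{R_k\setminus R_{k+1}}$ and $(b_k-\eta)_+$ both have mass $m_k-m_{k+1}\in[m_k/2,m_k]$. Normalize both to mass one, and rescale the first from $R_k$ to $[0,1]$. The first is then at most $2K^2$, and at least $1/K^2$ on an interval of length $1/(4K)$. The second is at most $4K$, and at least $1/(4K)$ on $B$. So both are $4K^2$-regular.

Lemma \ref{rounding} now defines $\tau$ on $R_k\setminus R_{k+1}$. The transported density $\tilde b$ vanishes where $b_k\leq\eta$, and by \eqref{ratios} and \eqref{eta},
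$$|\tilde b-(b_k-\eta)_+|\leq\delta m_k\leq\eta/2.$$
Hence $b_{k+1}=b_k-\tilde b$ lies in $[\eta/2,3\eta/2]$ on the set $\{b_k>\eta\}$, which contains $B$. Elsewhere it equals $b_k\in[0,\eta]$. By \eqref{eta}, this proves \eqref{residual} for $k+1$.

The process defines $\tau$ on $[0,1]\setminus\{s_0\}$. Since $\|b_k\|_{L^1}=m_k\to0$, we have $\tau_\#\alpha=\beta$. At stage $k$ the graph lies in the copy of $E_{4K^2,\delta}$ obtained by rescaling $[0,1]^2$ to $R_k\times[0,1]$. These copies accumulate only on the segment $\{s_0\}\times[0,1]$, which is itself monotone. Let $E_K$ be the union of these copies and this segment, over the $2K$ possible values of $s_0$. It is compact, it is a countable union of monotone sets, and it depends only on $K$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{stretch}]
We have
$$2(x-x')\cdot(y-y')=|x-y'|^2+|x'-y|^2-|x-y|^2-|x'-y'|^2.$$
When the four points are replaced by their images under $u$, the first two terms on the right do not increase and the last two do not change. This proves \eqref{polar}. With $v=u(x)-u(x')$ and $w=u(y)-u(y')$, it follows that
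\begin{align*}
|x-x'|^2+|y-y'|^2&\leq|(x+y)-(x'+y')|^2-2v\cdot w\\
&\leq|(x+y)-(x'+y')|^2+|w-v|^2.
\end{align*}
This is the Lipschitz bound. For the last assertion, divide $u$ by $\Lip(u)$.
\end{proof}

It remains to prove the four lemmas.

\begin{proof}[Proof of Lemma \ref{blocks}]
Consider the open intervals obtained from $(0,M)$ by repeated bisection, including $(0,M)$ itself. Call such a dyadic interval $Q$ \emph{admissible} if $P(Q)\subseteq W$ and
$$\max\{\diam s(Q),\diam t(Q)\}\leq d(P(q))\qquad\text{for all }q\in Q.$$
The blocks are the maximal admissible intervals. They are pairwise disjoint.

Fix $q$, not an endpoint of a dyadic interval, with $P(q)\in W_l$ for some $l$. Write $s_*=s(q)$, $t_*=t(q)$ and $d=d(P(q))$. In what follows, $c$, $C$ and $\kappa$ denote positive constants that depend on $n$, on $l$ and on the bounds for $f,g$ on the two projections of $W_l^*$, but not on the ray. Since $\Delta\subseteq W^c$, we have
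$$c\leq10d\leq t_*-s_*\leq C.$$
Moreover $c\leq f\circ X\leq C$ on $I\cap[s_*-d,s_*+d]$, and $c\leq g\circ X\leq C$ on $I\cap[t_*-d,t_*+d]$.

Let $V=I\cap[s_*-1,t_*+1]$ and $H=\sup_VJ$, which is finite by (R2). A nonnegative concave function on $V$ is at least $r/|V|$ times its supremum at any point whose distance from both ends of $V$ is at least $r$. So (R2) gives
\begin{equation}\label{middle}
J\geq cH|A|^{n-1}\quad\text{on the middle third of any interval }A\subseteq V.
\end{equation}
Consequently there is $\kappa$ such that any subinterval of $I$ of length $d/4$ with an endpoint at $s_*$ has $\alpha$-mass at least $\kappa H$, and likewise for $t_*$ and $\beta$. Since $[s_*,s_*+d/4]\subseteq[s_*,t_*]\subseteq I$, we get $M\geq\kappa H$. We also get
$$|q'-q|<\kappa H\quad\Longrightarrow\quad|s(q')-s_*|<d/4\ \text{ and }\ |t(q')-t_*|<d/4.$$
For such $q'$ we have $P(q')\in W$ and $d(P(q'))\geq d/2$. Thus every dyadic interval containing $q$ of length at most $\kappa H$ is admissible. It follows that $q$ lies in a block $Q$, and that $|Q|\geq\kappa H/2$. This proves the covering property, and every block arises in this way.

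By admissibility, $U\subseteq[s_*-d,s_*+d]$ and $U'\subseteq[t_*-d,t_*+d]$. So $U$ lies to the left of $U'$, and $X(U)\times X(U')$ lies within distance $2d$ of $P(q)$. This proves (i).

The measure $\alpha|_U$ has mass $|Q|$ and density at most $CH$. Since $|U|\le1$ and $|Q|\geq\kappa H/2$, we obtain $cH\leq|Q|\leq CH$ and $|U|\geq c$. The density of $\alpha|_U/|Q|$ is therefore at most $C$. By \eqref{middle}, it is at least $c$ on the middle third of $U$. The same holds for $\beta|_{U'}/|Q|$. Any interval of length at most $1$ lies in some $[i,i+2]$ with $i\in\mathbb Z$, and (ii) follows.
\end{proof}

\begin{proof}[Proof of Lemma \ref{boundary}]
For $(x,y)\in\Gamma$ put $v=y-x$ and $\rho=|v|=u(y)-u(x)$. In this proof $\delta$ denotes the difference of a quantity between two points of $\Gamma$. By \eqref{polar},
\begin{equation}\label{semi}
\delta x\cdot\delta v\geq\delta(u(x))\big(\delta(u(x))+\delta\rho\big)-|\delta x|^2\geq-|\delta x||\delta\rho|-|\delta x|^2.
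\end{equation}

For the first assertion, we may restrict to pairs with $\rho$ bounded and $x=h(\xi)$, where $h$ is a $C^2$ embedding of a closed ball of $\R^{n-1}$. Put $p=Dh(\xi)^{\mathsf T}v$. Taylor's formula at each of the two points gives $\delta x\cdot\delta v=\delta\xi\cdot\delta p+O(|\delta\xi|^2)$. So \eqref{semi} implies
$$\delta\xi\cdot\delta p\geq-C(|\delta\xi|^2+|\delta\rho|^2)$$
for some $C>0$. With $w=p+2C\xi$, we obtain $\delta\xi\cdot\delta w\geq C(|\delta\xi|^2-|\delta\rho|^2)$, and hence
$$|\delta\xi|\leq|\delta w|/C+|\delta\rho|.$$
Thus $\xi$ and $p$ are Lipschitz functions of $(w,\rho)\in\R^n$. So are $x$, the unit normal to $S$ at $x$, and the tangential part $v^\top$ of $v$. The normal component of $v$ is $\pm(\rho^2-|v^\top|^2)^{1/2}$. It is Lipschitz in $(w,\rho)$ on each of the sets of pairs where it is zero, at least $1/k$, or at most $-1/k$. These countably many sets cover all the pairs.

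For the second assertion, let $o=(x+y)/2\in\overline\Omega$. By Theorem \ref{stretch}, the pairs with $o\in\partial\Omega$ form a Lipschitz image of a subset of $\partial\Omega\times\R$, which is $n$-rectifiable. Apart from the diagonal, it remains to treat the pairs with $\dist(o,\partial\Omega)\geq1/k$ and $\rho\geq1/k$, for a fixed $k$.

Put $e=v/\rho$. The shortened pairs $(o-\frac e{2k},o+\frac e{2k})$ belong to $\Gamma$ and all have length $1/k$. By Theorem \ref{stretch}, $e$ is a Lipschitz function of $o$. The point $x$ is where the half-line $o-\R_+e$ leaves $\Omega$. For a bounded convex set, this exit point is Lipschitz in $(o,e)$ as long as $o$ stays a fixed distance from the boundary. Hence $x$ and $y=2o-x$ are Lipschitz functions of $o$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{plans}]
By passing to a subset, \eqref{expansion} gives $|\Psi(A)|\geq(1+c_0)\min\{|A|,\frac12\}$ for every measurable $A$. Choose $k$ with $(1+c_0)^k\geq4K^3$, and let $\Phi$ be the family of $k$-fold compositions of maps in $\Psi$. Then
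\begin{equation}\label{iterated}
|\Phi(A)|\geq\min\Big\{4K^3|A|,\frac{1+c_0}2\Big\}.
\end{equation}
For $0\leq i<2K$ let $h_i(s)=(s+i)/(2K)$. Let $E$ be the union of the graphs of the arcs
$$h_i\circ\phi,\qquad(h_i\circ\phi)^{-1},\qquad\tilde\phi^{-1}\circ\phi\qquad(\phi,\tilde\phi\in\Phi,\ 0\leq i<2K).$$
This set is compact, and symmetric under exchange of the coordinates.

Let $\alpha,\beta$ be $K$-regular, and let $A,B$ be Borel sets with $(A\times B)\cap E=\emptyset$. For some $i$, the density of $\beta$ is at least $1/K$ on $h_i([0,1])$. The set $h_i(\Phi(A))$ is disjoint from $B$. Using \eqref{iterated} and $\alpha(A)\leq K|A|$, we find
$$1-\beta(B)\geq\frac{|\Phi(A)|}{2K^2}\geq\min\Big\{\alpha(A),\frac1{4K^2}\Big\}.$$
So $\alpha(A)+\beta(B)\leq1$ if $\alpha(A)\leq1/(4K^2)$. By symmetry the same holds if $\beta(B)\leq1/(4K^2)$.

In the remaining case, $|A|$ and $|B|$ both exceed $1/(4K^3)$. Then $\Phi(A)$ and $\Phi(B)$ both have measure greater than $\frac12$, so they intersect. This means that the graph of some $\tilde\phi^{-1}\circ\phi$ meets $A\times B$, a contradiction. Strassen's theorem now gives the coupling.
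\end{proof}

\begin{proof}[Proof of Lemma \ref{rounding}]
Let $\phi_1,\dots,\phi_N$ be the arcs given by Lemma \ref{plans} for the constant $2K^2$. Choose an integer $L\geq K$ with
$$\frac KL\sum_j\Lip(\phi_j^{-1})\leq\delta.$$
The map $s\mapsto Ls\bmod1$ pushes $a$ to the density
$$\bar a(r)=\sum_{i=0}^{L-1}a_i(r),\qquad a_i(r):=\frac1L\,a\Big(\frac{r+i}L\Big)\leq\frac KL.$$
For almost every $r$, an interval of length $1/K$ in $[0,1]$ contains at least $L/(2K)$ of the points $(r+i)/L$. Hence $1/(2K^2)\leq\bar a\leq K$. By Lemma \ref{plans}, there are Borel functions $w_j\geq0$, vanishing off the domain of $\phi_j$, such that
$$\sum_jw_j=\bar a,\qquad\sum_j(\phi_j)_\#(w_j\,dr)=b\,dt.$$

For each $r$, partition $[0,\bar a(r))$ into consecutive half-open intervals in two ways: first with lengths $a_0(r),\dots,a_{L-1}(r)$, and then with lengths $w_1(r),\dots,w_N(r)$. If $a_i(r)>0$, let $j(i,r)$ index the interval of the second partition that contains the left endpoint of the $i$th interval of the first. Put
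$$\tilde w_j(r):=\sum_{i:\,j(i,r)=j}a_i(r).$$
This is the length of the $j$th interval after both of its endpoints have been rounded up to points of the first partition. Hence $|\tilde w_j-w_j|\leq K/L$, and $\tilde w_j=0$ wherever $w_j=0$.

Send $(r+i)/L$ to $\phi_{j(i,r)}(r)$. This defines a Borel map $a\,ds$-almost everywhere, and it pushes $a\,ds$ to
$$\tilde b\,dt=\sum_j(\phi_j)_\#(\tilde w_j\,dr).$$
The choice of $L$ gives $|\tilde b-b|\leq\delta$. Since $\tilde w_j\,dr\ll w_j\,dr$, we have $\tilde b=0$ on $\{b=0\}$. We take $E_{K,\delta}$ to be the union of the graphs of the arcs $s\mapsto\phi_j(Ls-i)$.
\end{proof}

\begin{remark}
One can run the proof of Theorem \ref{main} with Lemma \ref{plans} in place of Theorem \ref{universal}, omitting the graph condition from the selection. The result is an optimal plan whose support is covered by \emph{finitely} many monotone sets on each compact subset of $(\Omega\times\Lambda)\setminus\Delta$. It therefore has locally finite $\mathcal H^n$ measure there.
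\end{remark}

\section{Sharpness of Theorem \ref{main}}

Write points of $\R^n$ as $(z,t)\in\R^{n-1}\times\R$, and let $Y=(0,1)^{n-1}$. Fix a compact nowhere dense set $D\subset Y$ of positive measure. Choose distinct points $z_j\in Y\setminus D$ and numbers $s_j\in[-2,-1]$, $t_j\in[1,2]$ such that the set of limit points of the sequence $(z_j,s_j,t_j)$ is exactly $D\times[-2,-1]\times[1,2]$. No $z_j$ is a limit point of the others. So we can choose disjoint closed balls $B_j=\overline B(z_j,r_j)\subset Y\setminus D$ with $r_j\leq2^{-j}$.

We first show that neither bound on the densities can be omitted.

\begin{theorem}\label{bounds}
For every $n\geq2$ there are probability densities $f,g$ of each of the following kinds for which the support of every optimal plan has positive $\mathcal H^{n+1}$ measure:
\begin{enumerate}
\item[(a)] $f$ and $g$ are smooth and compactly supported;
\item[(b)] $f$ and $g$ lie in $L^p$ for all $p<\infty$, are bounded away from zero on open boxes $\Omega$ and $\Lambda$ respectively, and vanish outside them. In this case the set of positive measure lies in $\Omega\times\Lambda$.
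\end{enumerate}
\end{theorem}

\begin{proof}
Let $\gamma$ be a smooth probability density supported in $[-\frac12,\frac12]$, and put $\gamma_j(t)=j\gamma(jt)$. For (a), take nonzero smooth functions $\zeta_j\geq0$ supported in $B_j$, and set
$$f(z,t)=\sum_j\zeta_j(z)\gamma_j(t-s_j),\qquad g(z,t)=\sum_j\zeta_j(z)\gamma_j(t-t_j).$$
Both sums are smooth if the $\zeta_j$ are small enough. For (b), take $\zeta_j=4\cdot1_{B_j}$, and add to $f$ and $g$ the indicator functions of $\Omega=Y\times(-3,0)$ and $\Lambda=Y\times(0,3)$ respectively. The $L^p$ norms are finite because $r_j\leq2^{-j}$. In both cases $f$ and $g$ have the same total mass, and we normalize at the end.

On each vertical line the two masses agree, and the source lies below the target. Hence $u(z,t)=t$ is a Kantorovich potential, and every optimal plan moves mass vertically. Over $B_j$, some mass must travel from within $1/(2j)$ of height $s_j$ to within $1/(2j)$ of height $t_j$. In (a) this is true of all the mass. In (b) it holds because each of the two intervals carries at least $4/7$ of the mass on its line. Since the support is closed, it contains
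$$\{(z,s,z,t):z\in D,\ s\in[-2,-1],\ t\in[1,2]\},$$
which has positive $\mathcal H^{n+1}$ measure.
\end{proof}

Next we show that the map in Theorem \ref{main} cannot be required to be ray-monotone, or to be continuous almost everywhere, even for continuous densities.

\begin{theorem}\label{continuous}
Let $n\geq3$, and let $f$ be the indicator function of $\overline Y\times[-2,-1]$. There is a probability density $g$, continuous and positive on $\overline Y\times[1,3]$ and zero elsewhere, such that
\begin{enumerate}
\item[(a)] the support of the ray-monotone plan has positive $\mathcal H^{n+1}$ measure;
\item[(b)] every optimal map is discontinuous at each point of a set of positive $\mu$-measure.
\end{enumerate}
\end{theorem}

\begin{proof}
The idea is that, with two transverse directions available, the curvature of the family of rays can vary without disturbing the balance of mass. For small $a\geq0$, consider the $(n-1)\times(n-1)$ matrix
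$$A(a)=\operatorname{diag}\Big(a,-\frac{7a}{7+4a},0,\dots,0\Big).$$
Then
$$J^a(t):=\det(I+tA(a))=1-\lambda(7t^2-4t),\qquad\lambda=\frac{a^2}{7+4a}.$$
The measures $\alpha^a=J^a1_{[-2,-1]}\,dt$ and $\beta^a=\frac12J^a1_{[1,3]}\,dt$ both have mass $1-67\lambda/3$. For $a>0$,
\begin{equation}\label{incompatible}
\text{no map pushes $\alpha^0$ to $\beta^0$ and also pushes $\alpha^a$ to $\beta^a$.}
\end{equation}
Indeed, $\alpha^a\leq(1-11\lambda)\alpha^0$, so such a map would give $\beta^a\leq(1-11\lambda)\beta^0$. This fails near $t=1$, where $J^a(1)=1-3\lambda$.

\emph{The rays.} Let $\chi:\R\to[0,1]$ be smooth, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Fix a small $a_0>0$. For $z\in B_j$ put
$$a(z)=a_0\,\chi\Big(\frac1j\log\frac{r_j}{|z-z_j|}\Big),\qquad\varphi(z)=\tfrac12(z-z_j)\cdot A(a(z))(z-z_j),$$
with $a(z_j)=a_0$. Put $\varphi=0$ outside the balls. On $B_j$ the function $a(z)$ takes every value in $[0,a_0]$. The function $\varphi$ is smooth there, vanishes to infinite order on $\partial B_j$, and satisfies
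$$\nabla\varphi=O(a_0r_j),\qquad D^2\varphi(z)=A(a(z))+O(a_0/j).$$
Thus $\varphi\in C^{1,1}(\R^{n-1})$, with $\Lip(\nabla\varphi)=O(a_0)$. Set
$$e=\big(\nabla\varphi,\sqrt{1-|\nabla\varphi|^2}\big),\qquad p=\frac{\nabla\varphi}{\sqrt{1-|\nabla\varphi|^2}}.$$
For $a_0$ small we have $\Lip(p)\leq1/8$. Also
\begin{equation}\label{slow}
\sup_{z\in B_j}|Dp(z)-A(a(z))|\to0\qquad\text{as }j\to\infty.
\end{equation}

The map $(z,t)\mapsto(z+tp(z),t)$ is a bi-Lipschitz homeomorphism of the slab $\{|t|<4\}$. It is the identity when $z$ lies outside the balls, so it preserves both boxes. Define $u$ on the slab by
$$u\big((z,0)+\sigma e(z)\big)=\varphi(z)+\sigma.$$
Since $e\cdot de=0$, we have $e\cdot d((z,0)+\sigma e)=d\varphi+d\sigma$, so $\nabla u=e$ almost everywhere. As $e$ is continuous, $u$ is $C^1$ and $1$-Lipschitz on the slab. Two distinct points of the slab form a pair in $\Gamma$ exactly when they lie, in upward order, on one of the lines $t\mapsto(z+tp(z),t)$. Extend $u$ to a $1$-Lipschitz function on $\R^n$.

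\emph{The target density.} Let $J_z(t)=\det(I+tDp(z))$ for $z$ in the balls, and $J_z=1$ otherwise. This is almost everywhere the Jacobian of the homeomorphism above. For $z\in\overline Y$ and $t\in[1,3]$ define
$$g(z+tp(z),t)=\varrho(z):=\int_{-2}^{-1}J_z\bigg/\int_1^3J_z.$$
The function $\varrho$ is positive, is continuous on each ball, and equals $\frac12$ outside the interiors of the balls. By \eqref{slow} and the equality of the masses of $\alpha^a$ and $\beta^a$, we have $\sup_{B_j}|\varrho-\frac12|\to0$. Hence $\varrho$ is continuous, and so is $g$ on its box.

The conditional measures on the lines are $\alpha_z=J_z1_{[-2,-1]}\,dt$ and $\beta_z=\varrho(z)J_z1_{[1,3]}\,dt$, and they have equal masses. So $g$ is a probability density, $u$ is a Kantorovich potential, and every optimal plan moves mass along these lines.

Fix $z\in D$ and $a\in[0,a_0]$. Along a subsequence we can choose points $w_j$ in the interior of $B_j$ with $w_j\to z$ and $a(w_j)\to a$, avoiding any prescribed null set. Then $p(w_j)\to0$, and by \eqref{slow},
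\begin{equation}\label{limits}
\alpha_{w_j}\to\alpha^a,\qquad\beta_{w_j}\to\beta^a,
\end{equation}
with uniform convergence of the densities.

\emph{Proof of (a).} Let $\tau^a$ be the increasing map from $\alpha^a$ to $\beta^a$. The ray-monotone map is continuous on the part of the source swept out by the lines through the interior of $B_j$. Its graph over that part therefore lies in the support of its plan. By \eqref{limits}, the support contains
$$\{(z,s,z,\tau^a(s)):z\in D,\ s\in[-2,-1],\ a\in[0,a_0]\}.$$
The function $\tau^a(s)$ is continuous in $(a,s)$, and $\tau^{a_0}\neq\tau^0$ by \eqref{incompatible}. So the points $(s,\tau^a(s))$ cover the region between two distinct continuous graphs. This region has positive area, which proves (a).

\emph{Proof of (b).} Suppose that an optimal map $T$ is continuous at $\mu$-almost every point, and let $T_n$ be its last coordinate. By Fubini's theorem there is $z\in D$ such that $T$ is continuous at $(z,s)$ for almost every $s\in[-2,-1]$. Since $T$ preserves the lines, the map $s\mapsto T_n(w+sp(w),s)$ pushes $\alpha_w$ to $\beta_w$ for almost every $w$. Choose the points $w_j$ among these $w$. By \eqref{limits} and dominated convergence, the single map $s\mapsto T_n(z,s)$ pushes $\alpha^a$ to $\beta^a$ for every $a\in[0,a_0]$. This contradicts \eqref{incompatible}.
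\end{proof}

\section{Further Questions}

The shape of the domains enters Theorem \ref{main} only through Lemma \ref{boundary}, where the delicate case is that of rays ending on the boundary and tangent to it.

\textbf{Question 1:} Suppose $f$ and $g$ are bounded above and away from zero on two bounded Lipschitz domains, and vanish elsewhere. Is there an optimal map whose plan has $n$-rectifiable support up to the boundary?

Our map acts on each ray through countably many prescribed curves, and it matches the target density by sending many points to the same place. An injective map would have to satisfy a pointwise Jacobian equation instead.

\textbf{Question 2:} Under the hypotheses of Theorem \ref{main}, can the map $T$ be chosen injective on a set of full $\mu$-measure?

\end{document}
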